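# The CVaR-Minimizing News-Vendor via a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the closed-form solutions of Gotoh and Takano for the unconstrained single-product news-vendor problem under the conditional value-at-risk (CVaR). We bound the objective from below using two fixed tails of the demand. The decision variables cancel from the bound, and a check of signs shows that it is attained. The argument uses neither differentiation nor convexity theory. It covers the net loss and the total cost together, for any nonnegative shortage penalty and any distribution of nonnegative demand. For demand with finite mean, we also reduce the corresponding mean-CVaR models to a classical news-vendor problem with an explicit demand distribution.

**Keywords:** news-vendor problem, conditional value-at-risk (CVaR), quantile, weak duality, mean-risk model

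## 1 Introduction

Consider a manager who must order a perishable product before its demand is known. If only the average outcome matters, the best order is a quantile of the demand. Gotoh and Takano [6] showed that if the manager instead minimizes the CVaR of the net loss or of the total cost, then a weighted average of *two* quantiles is optimal. These results, Propositions 3.3 and 3.5 and Corollary 3.4 of [6], are the subject of this paper.

The derivation in [6] assumes a density and an invertible distribution function. For each loss, it divides the plane of order quantity and loss threshold into three regions. It then differentiates an integral on each region and relies on convexity for global optimality. A zero shortage penalty needs separate attention. One could shorten this by checking stationarity only at the proposed solution. However, the objective need not be differentiable there when the penalty is zero or the demand has atoms.

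The formulas remain in use. Liu and Zhu [8] quote them, and exploit the fact that large losses come from the two tails of the demand. Besbes and Rieger [2] also quote them, and note that the zero-penalty formula holds for discrete demand. Other risk criteria are studied by Choi and Ruszczyński [3], Fichtinger [5], and Jammernegg and Kischka [7]. Rahimian, Bayraksan and Homem-de-Mello [9] identify the critical demand regions of a related robust model. Closest in method is the work of Ahmed, Çakmak and Shapiro [1], who use the dual representation of coherent risk measures to show that the risk-averse problem keeps the structure of the classical one.

Our proof rests on the fact that a maximum of three numbers is at least as large as any one of them. We choose that one according to the demand alone, so that the decision variables vanish on taking expectations. This is an instance of weak duality, which is a standard device, and the two probability levels we use are those found in [6]. Our contribution is to write the certificate out so that it replaces the whole derivation. We know of no shorter proof.

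Section 2 puts the two losses in a common form. Section 3 contains the proof, which uses no result of [6] or of the other cited works. Section 4, which is not needed for that proof, treats the mean-CVaR models. Section 5 concludes.

## 2 News-Vendor Problem in Single Period

### 2.1 Notation

We keep the symbols of [6]:

- $\xi\ge0$: demand, a random variable with distribution function $F$
- $q,\ c,\ r,\ s$: unit selling price, cost, salvage value and shortage penalty
- $x\in\mathbb R$: order quantity.

**Assumption 2.1** $\;r<c<q$ and $s\ge0$.

Put $E:=c-r$, $U:=q+s-c$ and $V:=q-c$. Then $E>0$ and $U\ge V>0$. We write $\mathbb E$ for expectation and $[y]^+:=\max\{y,0\}$.

For $0<t<1$, let $F^{-1}(t):=\min\{\eta: F(\eta)\ge t\}$. This function is nondecreasing, and it is the ordinary inverse whenever that exists. If $\omega$ is uniform on $(0,1)$, then $F^{-1}(\omega)$ has distribution $F$. Only the distribution of the demand matters, so we take
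$$\xi=F^{-1}(\omega).$$

### 2.2 Net Loss and Total Cost

The total cost and the profit are
$$\mathcal Q(x,\xi):=E[x-\xi]^++U[\xi-x]^+,\qquad \mathcal P(x,\xi):=V\xi-\mathcal Q(x,\xi),$$
and $-\mathcal P$ is called the net loss. Since $\mathcal Q=\max\{E(x-\xi),\,U(\xi-x)\}$, both losses have the form
$$\mathcal L(x,\xi)=\max\{Ex-a\xi,\ b\xi-Ux\},\qquad a,b\ge0,\quad a+b=E+U. \tag{1}$$
The net loss has $(a,b)=(E+V,\,U-V)$, and the total cost has $(a,b)=(E,U)$.

## 3 Minimization of CVaR in the News-Vendor Problem

### 3.1 Conditional Value-at-Risk

Fix $\beta\in[0,1)$. The problem solved in [6] is
$$\underset{x\in\mathbb R,\ \alpha\in\mathbb R}{\text{minimize}}\quad \Psi(x,\alpha):=\alpha+\frac1{1-\beta}\,\mathbb E\big[[\mathcal L(x,\xi)-\alpha]^+\big]. \tag{2}$$

Its connection with CVaR is as follows. The $\beta$-CVaR $\phi_\beta(x)$ is the mean of the $\beta$-tail distribution of the loss, that is, the distribution whose survival function is
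$$\eta\longmapsto\min\left\{1,\ \frac{\mathbb P\{\mathcal L(x,\xi)>\eta\}}{1-\beta}\right\}. \tag{3}$$
For an integrable loss and $0<\beta<1$, Rockafellar and Uryasev [10, Theorem 10] prove that $\phi_\beta(x)=\min_\alpha\Psi(x,\alpha)$. For $\beta=0$, both sides equal $\mathbb E[\mathcal L]$, because (1) is bounded below for fixed $x$. This identity only serves to interpret (2), which we solve directly.

### 3.2 Solution for a Single Product

Define
$$G_1:=\frac{U(1-\beta)}{E+U},\qquad G_2:=\frac{E\beta+U}{E+U}=1-\frac{E(1-\beta)}{E+U}.$$
Then $0<G_1\le G_2<1$, so $u:=F^{-1}(G_1)$ and $v:=F^{-1}(G_2)$ satisfy $u\le v$. We show in two steps that the solution $(x^*,\alpha^*)$ of
$$Ex^*-\alpha^*=au,\qquad Ux^*+\alpha^*=bv \tag{4}$$
is optimal.

⟨⟨ **step 1.** lower bound ⟩⟩ Let $I$ and $J$ be the indicators of the disjoint events $\{\omega\le G_1\}$ and $\{\omega>G_2\}$. For every $(x,\alpha)$,
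$$
\begin{aligned}
[\mathcal L(x,\xi)-\alpha]^+&=\max\{0,\ Ex-\alpha-a\xi,\ b\xi-Ux-\alpha\}\\
&\ge I\,(Ex-\alpha-a\xi)+J\,(b\xi-Ux-\alpha),
\end{aligned}\tag{5}
$$
because the last expression is one of the three entries of the maximum. Put $C:=\mathbb E[(bJ-aI)\xi]/(1-\beta)$. Taking expectations in (5) gives
$$\Psi(x,\alpha)\ \ge\ \alpha+\frac{U(Ex-\alpha)}{E+U}-\frac{E(Ux+\alpha)}{E+U}+C\ =\ C.$$

⟨⟨ **step 2.** equality ⟩⟩ At $(x^*,\alpha^*)$, the three entries are $0$, $a(u-\xi)$ and $b(\xi-v)$. If $I=1$, then $\xi\le u\le v$ and the second is largest. If $J=1$, then $u\le v\le\xi$ and the third is largest. Otherwise $u\le\xi\le v$ and the first is largest. So (5) is an equality, and $\Psi(x^*,\alpha^*)=C$. □

No moment condition was needed: since $0\le I\xi\le u$ and $bJ\xi\ge0$, the constant $C$ is well defined in $(-\infty,\infty]$. It is finite unless $b>0$ and $\mathbb E[\xi]=\infty$, in which case $\Psi\equiv\infty$ and optimality is trivial.

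If $\beta=0$, then $\Psi(x,\alpha)=\mathbb E[\max\{\mathcal L,\alpha\}]$ is nondecreasing in $\alpha$, so lowering $\alpha^*$ preserves optimality. Solving (4), we have proved the following.

**Proposition 3.1** *Under Assumption 2.1, for any distribution of $\xi\ge0$, any loss of the form (1) and any $\beta\in[0,1)$, Problem (2) has the optimal value $C$ and the optimal solution*
$$x^*=\frac{a\,F^{-1}(G_1)+b\,F^{-1}(G_2)}{E+U},\qquad \alpha^*=\frac{Eb\,F^{-1}(G_2)-Ua\,F^{-1}(G_1)}{E+U}.$$
*If $\beta=0$, then $x^*=F^{-1}\big(\frac U{E+U}\big)$, and $(x^*,\alpha)$ is optimal for every $\alpha\le\alpha^*=(E-a)x^*$.*

The results of [6] now follow by substitution, under the same hypotheses as Proposition 3.1.

**a) The Net Loss** Take $(a,b)=(E+V,\,U-V)$.

**Corollary 3.2** ([6, Proposition 3.3 and Corollary 3.4]) *For $\mathcal L=-\mathcal P$, Problem (2) is solved by*
$$
\begin{cases}
x^*=\dfrac{E+V}{E+U}\,F^{-1}(G_1)+\dfrac{U-V}{E+U}\,F^{-1}(G_2),\\[2ex]
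\alpha^*=\dfrac{E(U-V)}{E+U}\,F^{-1}(G_2)-\dfrac{U(E+V)}{E+U}\,F^{-1}(G_1).
\end{cases}
$$
*For $s=0$, this reads $x^*=F^{-1}(G_1)$ and $\alpha^*=-Ux^*$. For $\beta=0$, every $(x^*,\alpha)$ with $\alpha\le-Vx^*$ is optimal.*

**b) The Total Cost** Take $(a,b)=(E,U)$.

**Corollary 3.3** ([6, Proposition 3.5]) *For $\mathcal L=\mathcal Q$, Problem (2) is solved by*
$$
\begin{cases}
x^*=\dfrac{E}{E+U}\,F^{-1}(G_1)+\dfrac{U}{E+U}\,F^{-1}(G_2),\\[2ex]
\alpha^*=\dfrac{EU}{E+U}\,\big(F^{-1}(G_2)-F^{-1}(G_1)\big).
\end{cases}
$$
*For $\beta=0$, every $(x^*,\alpha)$ with $\alpha\le0$ is optimal.*

The proof also explains the levels $G_1$ and $G_2$. The threshold $\alpha$ cancels because the two tails have total probability $1-\beta$. The order $x$ cancels because they share this probability in the ratio $U:E$.

## 4 Mean-CVaR Models

In this section we assume $\mathbb E[\xi]<\infty$. For a loss of the form (1), $\beta\in[0,1)$ and $\lambda\ge0$, consider the model
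$$\underset{x\in\mathbb R}{\text{maximize}}\quad \mathbb E[\mathcal P(x,\xi)]-\lambda\,\phi_\beta(x). \tag{6}$$
Section 4.1 of [6] treats it by a further division into regions. We instead pair demand quantiles whose levels differ by $\beta$, as $G_1$ and $G_2$ do.

Let $t$ be uniform on $(0,1)$, and put
$$\xi_-:=F^{-1}\big((1-\beta)t\big),\qquad \xi_+:=F^{-1}\big(\beta+(1-\beta)t\big),\qquad D:=\frac{a\xi_-+b\xi_+}{E+U}.$$
These variables are nonnegative and integrable. Let $F_D$ be the distribution function of $D$. The next statement is an explicit form, for CVaR, of the kind of reduction studied in [1].

**Proposition 4.1** *If $\mathbb E[\xi]<\infty$, then $\phi_\beta(x)-\mathbb E[\mathcal Q(x,D)]$ does not depend on $x$. Consequently, (6) is solved by*
$$x^*=H^{-1}\Big(\frac U{E+U}\Big),\qquad\text{where}\quad H:=\frac{F+\lambda F_D}{1+\lambda}.$$

**Proof.** Fix $x$ and $\eta$. The values of $\omega$ with $Ex-a\xi>\eta$ form an initial segment of $(0,1)$, say of length $p$. Those with $b\xi-Ux>\eta$ form a final segment, say of length $p'$. Hence $\mathbb P\{\mathcal L>\eta\}=\min\{1,p+p'\}$.

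Now let $M:=\max\{Ex-a\xi_-,\ b\xi_+-Ux\}$. The corresponding initial and final segments of values of $t$ have lengths $\min\{1,p/(1-\beta)\}$ and $\min\{1,p'/(1-\beta)\}$. Therefore
$$\mathbb P\{M>\eta\}=\min\Big\{1,\frac{p+p'}{1-\beta}\Big\}=\min\Big\{1,\frac{\mathbb P\{\mathcal L>\eta\}}{1-\beta}\Big\}.$$
By (3), $\phi_\beta(x)=\mathbb E[M]$. Substituting the definition of $D$ gives
$$M=\max\{E(x-D),\ U(D-x)\}+\frac{Eb\,\xi_+-Ua\,\xi_-}{E+U},$$
which proves the first assertion.

Up to an additive constant, the objective of (6) is therefore $-(1+\lambda)\int\mathcal Q(x,\zeta)\,dH(\zeta)$. Apply Corollary 3.3 with $\beta=0$ to the distribution $H$. □

For the net loss with $s=0$, we recover a two-regime formula of the type known from [3, 7].

**Corollary 4.2** *If $\mathbb E[\xi]<\infty$, $s=0$ and $\mathcal L=-\mathcal P$, then (6) is solved by*
$$x^*=F^{-1}\left(\max\left\{\frac U{E+U}\cdot\frac{1+\lambda}{1+\lambda(1-\beta)^{-1}},\ \ \frac{U-\lambda E}{E+U}\right\}\right).$$

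**Proof.** Here $D=\xi_-$, so $F_D=\min\{1,F/(1-\beta)\}$. Thus $H\ge U/(E+U)$ holds exactly when both $F+\lambda F/(1-\beta)$ and $F+\lambda$ are at least $(1+\lambda)U/(E+U)$. Solve these two inequalities for $F$. □

Proposition 4.1 in the discussion-paper version of [6] asserts that the quantiles at both of these levels are optimal when $\lambda<\frac{E+U}{E}\beta-1$. That assertion needs correction. Take $E=U=V=1$, $\xi$ uniform on $[0,1]$, $\beta=0.9$ and $\lambda=\frac12$. The two quantiles are $\frac18$ and $\frac14$, and $D$ is uniform on $[0,0.1]$. On $[0.1,1]$, the objective of (6) equals a constant minus $(x-\frac14)^2$, so $\frac18$ is not optimal. This does not affect the results proved in Section 3.

## 5 Concluding Remarks

The two-quantile solutions of Gotoh and Takano follow from inequality (5) and its equality case. The argument gives the optimal value as well, and it removes the need for a density or an invertible distribution function. It amounts to exhibiting the optimal density $(I+J)/(1-\beta)$ in the dual representation of CVaR (see, e.g., [4]), although that representation is never invoked.

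Both Sections 3 and 4 depend on the demand being one-dimensional. For several products with joint constraints, the linear programs of [6] remain the appropriate tool.
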